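\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\tk}{\mathsf{t}}
\newcommand{\hu}{\mathsf{h}}
\newcommand{\ea}{\mathsf{e}}

\title{Generalised Dining Philosophers with Near-Optimal Waiting Time\\ under Synchronous Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Choppella, Viswanath and Sanjeev solved the Generalised Dining Philosophers problem with clocked local feedback controllers, and proved safety and starvation freedom. We add a waiting time guarantee that is optimal on every conflict graph, up to a constant factor. Our controllers are deterministic. They count the steps of a common clock, use a colouring computed in advance, and send one bit per step. With $\chi$ colours, a hungry philosopher waits at most $(4\chi+3)(\tau+1)$ steps, where $\tau$ bounds the meals that overlap the wait within distance two. The controllers do not know $\tau$. If $\chi$ is the chromatic number, then even a central controller needs more than $(\chi-1)(\tau+1)$ steps in the worst case.

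We also give two variants, for which $\tau$ must bound all meals in the run. One waits at most $(\chi+2)(\tau+1)$ steps when $\tau+1\ge\chi$. The other has finite state, sends no bits, and waits at most $4(\chi+1)\tau$ steps for all $\tau$ below a chosen cap. Without the extra bit, deterministic starvation-free control cannot dispense with such a cap, even on binary trees.
\end{abstract}

\section{Introduction: The waiting time of a philosopher}
\label{sec:intro}

A process that asks for a shared resource needs to know that it will be served, and usually also how soon. The Dining Philosophers problem of Dijkstra~\cite{dijkstra} is the standard setting for both questions. In its generalised form, philosophers occupy the vertices of a conflict graph and cycle through thinking, hunger and eating. Neighbours must not eat together. Each philosopher decides when to become hungry and when to end a meal.

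Choppella, Viswanath and Sanjeev~\cite{cvs} cast this problem as synchronous feedback control. A local controller watches one philosopher and its neighbours, and decides when that philosopher may start a meal. Their main result is that the composite system is safe and free of starvation. It gives no bound on the wait. In fact their controller can keep a philosopher hungry for more than $(N-1)\tau$ steps on a path of $N$ vertices, with meals of $\tau$ steps (Section~\ref{sec:comparison}). We study the following stronger problem.

\begin{defn}[\textbf{Generalised Dining Philosophers with bounded waiting}]
Let $G=\langle V,E\rangle$ be a connected graph with $N\ge2$ vertices. Design controllers that never override a thinking or eating philosopher and that ensure:
\begin{enumerate}
\item \textbf{Safety:} Neighbours never eat at the same step.
\item \textbf{Starvation freedom:} If all meals are finite, every hungry philosopher eventually eats. The meals need not have a common bound.
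\item \textbf{Bounded waiting:} If the meals happen to last at most $\tau$ steps, the wait is as small as possible in terms of $G$ and $\tau$. The controllers are not told $\tau$.
\end{enumerate}
\end{defn}

Let $\Delta$ be the maximum degree of $G$ and $\chi$ its chromatic number. The best worst-case bounds that we know in the literature have the form $O(\Delta\tau)$ plus a communication term, for example $O(\Delta\tau+\Delta^2)$~\cite{as,bp,rhee}. The factor $\Delta$ is right for cliques, but $\chi$ can be far smaller. When $\tau$ is known, $\chi$ is easy to achieve: give the colour classes slots of $\tau+1$ steps in rotation. When $\tau$ is unknown, a meal may overrun its slot, and the delay can spread through the graph.

Our main result, Theorem~\ref{thm:main}, replaces $\Delta$ by $\chi$, removes the communication term, and confines the effect of a long meal to distance two. The underlying \emph{ruler controller} never estimates $\tau$. It lets philosophers bid for priority, and the strength of a bid is the number of trailing zeros in the binary reading of the clock.

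Table~\ref{tab:results} lists this result together with two variants. All three controllers are deterministic, safe and starvation-free. They use the synchronous model of~\cite{cvs} and, in addition, a colouring computed in advance. If that colouring is not optimal, read $\chi$ in the upper bounds as its number of colours. We make no claim about asynchronous systems.

\begin{table}[h]
\caption{Worst-case waiting times. The ruler and elastic controllers use unbounded counters. The appointment controller has finite state, and $K$ is its design parameter.\label{tab:results}}
\begin{center}
\begin{tabular}{llll}
\hline
Controller & Bits per step & Waiting time & $\tau$ bounds\\
\hline
Choppella et al. & 0 & $>(N-1)\tau$ on a path & all meals\\
Ruler & 1 & $\le(4\chi+3)(\tau+1)$ & meals within distance two\\
 & & & that overlap the wait\\
Appointment & 0 & $\le4(\chi+1)\tau$ if $\tau<2^K$ & all meals\\
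Elastic & 1 & $\le(\chi+2)\max(\chi,\tau+1)$ & all meals\\
Any safe controller & any & $>(\chi-1)(\tau+1)$ & all meals\\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Paper roadmap}
We first fix the model (Section~\ref{sec:model}) and a control law based on ranks (Section~\ref{sec:ranks}). We then build the ruler controller and prove the main theorem (Section~\ref{sec:ruler}). The two variants follow (Section~\ref{sec:variants}). Next we show in what sense the waiting time, the distance two and the extra bit are necessary (Section~\ref{sec:limits}). We end with earlier work (Section~\ref{sec:related}) and open questions (Section~\ref{sec:conc}).

\section{Systems Model}
\label{sec:model}

\subsection{Philosopher dynamics}

We use the polled dynamics of~\cite{cvs}. All components start together and advance in steps $t=0,1,2,\dots$. At each step a vertex has an \emph{activity}: $\tk$ (thinking), $\hu$ (hungry) or $\ea$ (eating). Everyone thinks at step $0$.

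Each vertex receives a \emph{choice input}, $0$ or $1$, at every step. On input $0$, a thinking or eating vertex keeps its activity at the next step. On input $1$ it moves from $\tk$ to $\hu$, or from $\ea$ to $\tk$. A hungry vertex ignores its choice input and obeys its controller. If it is \emph{granted} at step $t$ (the command $\mathsf{!1}$), it eats at step $t+1$. Otherwise (the command $\mathsf{!0}$) it stays hungry. Non-intrusiveness is thus part of the model.

Throughout the paper, the commands at step $t$ are a deterministic function of the activities up to step $t$. A \emph{run} is therefore determined by its choice inputs. A controller is \emph{safe} if neighbours never eat together in any run. It is \emph{starvation-free} if no vertex stays hungry forever in a run whose meals are all finite.

\begin{notation}
Intervals are sets of integer steps. A \emph{meal} is a maximal interval in which a vertex eats, and a \emph{request} is a maximal interval in which it is hungry. The length of a request is its \emph{waiting time}. Thus a request that begins at $r$ and is granted at $g$ waits $g-r+1$ steps. The letter $\tau$ denotes a positive integer. A run is \emph{$\tau$-bounded} if all its meals have length at most $\tau$. The set of neighbours of $j$ is $E(j)$.
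\end{notation}

\subsection{Interconnects}

Controllers may be designed with knowledge of $G$. We distinguish three wirings by what can be read during a run.
\begin{enumerate}
\item A \emph{central} controller reads all activities.
\item In a \emph{silent} controller, the local component at $j$ reads only the activities of $j$ and its neighbours. This is the distributed wiring of~\cite{cvs}.
\item In a \emph{one-bit} controller, each local component also outputs one bit per step. Its neighbours read this bit at the next step.
\end{enumerate}

\subsection{Schedules}

It is useful to allow something more general than a colouring.

\begin{defn}[Schedule]
A \emph{schedule with gaps $(p_j)_{j\in V}$} is a sequence $I_0,I_1,\dots$ of independent sets of $G$ such that each vertex $j$ belongs to at least one of any $p_j$ consecutive sets.
\end{defn}

Cycling through the classes of a proper $q$-colouring gives $p_j=q$. Amir et al.\ show that every graph also has a schedule with $p_j=\deg(j)+1$ \cite[Theorem~3.1]{amir}. The local component at $j$ will only need to know which sets contain $j$ and which contain each of its neighbours.

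\section{Control by Ranks}
\label{sec:ranks}

\subsection{The control law}

Order all requests by their first step, breaking ties by vertex number. Of two hungry vertices, the one whose request comes first is \emph{senior}. A local component can track seniority from the activities alone, storing one bit per neighbour.

Suppose that each hungry vertex $j$ has a \emph{rank} $\beta_j[t]\in\{-1,0,1,\dots\}\cup\{\infty\}$, known to its neighbours at step $t$. A value $x$ \emph{prevails at $j$} at step $t$ if every hungry neighbour $k$ satisfies
\[
x>\beta_k[t],\qquad\text{or}\qquad x=\beta_k[t]\text{ and $j$ is senior to $k$}.
\]
A vertex \emph{leads} if it is hungry and its own rank prevails at it. The control law is:
\begin{equation}
\label{eq:law}
\text{$j$ is granted at step $t$ iff $j$ leads and no neighbour of $j$ eats at step $t$.}
\end{equation}
With all ranks equal, this is the law of~\cite{cvs}, apart from the way ties are broken. In particular, a hungry vertex whose neighbours all think is granted at once.

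\subsection{Safety and a basic property}

The next two lemmas hold however the ranks are chosen.

\begin{lemma}[Safety]
\label{lem:safe}
Two neighbours never lead at the same step, and law~\eqref{eq:law} is safe.
\end{lemma}
\begin{proof}
Rank followed by seniority is a strict total order on the hungry vertices, which proves the first claim. So two neighbours are never granted together. Nor is a vertex granted while a neighbour eats. Safety follows by induction on the step.
\end{proof}

A leader can be kept waiting only by a meal that was already in progress.

\begin{lemma}[A leader waits for one meal]
\label{lem:leader}
Let $s\le t$. If $j$ leads at every step of $[s,t]$ and is granted at none of them, then some neighbour of $j$ eats throughout $[s,t]$.
\end{lemma}
\begin{proof}
Since $j$ is not granted at $t$, some neighbour $k$ eats at $t$. By Lemma~\ref{lem:safe}, $k$ is not granted in $[s,t]$. Its meal was therefore granted before $s$.
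\end{proof}

\section{N Diners with the Ruler Controller}
\label{sec:ruler}

\subsection{Informal description}

At each step certain vertices may bid for a rank. A successful bidder keeps the rank until it is granted or a neighbour outbids it. By Lemma~\ref{lem:leader}, a bid survives for at most about $\tau$ steps, however high it is.

Now consider a bid made at an odd multiple of $2^i$, where $2^i$ is a little larger than $\tau$. All bids from the distant past have expired. All other steps in the near past and near future have fewer trailing zeros. So the bid wins and lasts until its owner is granted. The clock offers such steps at every scale, so the controller need not know which scale is the right one.

Meals that grow without bound need one more device. At powers of two, everyone may bid $\infty$, and seniority decides.

\subsection{Formal structure of the local controller}

Write each step $t\ge1$ uniquely as $t=2^i(2n+1)$. Its \emph{value} $\rho(t)$ and its set of \emph{bidders} $O(t)$ are
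\[
(\rho(t),O(t))=
\begin{cases}
(i,I_n)&\text{if }n\ge1,\\
(\infty,V)&\text{if }n=0.
\end{cases}
\]
Put $O(0)=\emptyset$. For example:
\[
\begin{array}{c|ccccccccc}
t&8&9&10&11&12&13&14&15&16\\
\hline
\rho(t)&\infty&0&1&0&2&0&1&0&\infty\\
O(t)&V&I_4&I_2&I_5&I_1&I_6&I_3&I_7&V
\end{array}
\]
The ruler controller uses law~\eqref{eq:law}, with $\beta_j[0]=-1$ and
\begin{align}
y_j[t]&=
\begin{cases}
\max(\beta_j[t],\rho(t))&\text{if }j\in O(t),\\
\beta_j[t]&\text{otherwise,}
\end{cases}\label{eq:y}\\
\beta_j[t+1]&=
\begin{cases}
y_j[t]&\text{if at step $t$, $j$ is hungry and not granted, and $y_j[t]$ prevails at $j$,}\\
-1&\text{otherwise.}
\end{cases}\label{eq:beta}
\end{align}

\subsection{Wiring the local controllers}

At step $t$, the component at $j$ outputs the bit $1$ iff the first case of~\eqref{eq:beta} applies. A neighbour that knows $\beta_j[t]$ can compute $y_j[t]$ from the clock and the schedule. On reading the bit at step $t+1$, it learns $\beta_j[t+1]$. By induction, each component knows the current ranks of its neighbours. Hence this is a one-bit controller. A component stores the step count, its seniority bits, and the ranks of its vertex and of the neighbours.

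\subsection{Starvation freedom}

We prove a local form of starvation freedom, which allows some meals to be infinite.

\begin{lemma}[Starvation has a nearby cause]
\label{lem:starve}
If a request of $j$ is never granted, then some vertex within distance two of $j$ has an infinite meal.
\end{lemma}
\begin{proof}
Let $S$ be the set of vertices with a request that is never granted. From some step on, all vertices of $S$ are hungry and senior to every hungry vertex outside $S$. We claim that each $k\in S$ is of one of two types:
\begin{enumerate}
\item[(a)] from some step on, $k$ leads and has rank $\infty$;
\item[(b)] from some step on, $k$ has rank $-1$, and $k$ has a senior neighbour of type (a).
\end{enumerate}
The proof is by induction over $S$, starting with the most senior vertex.

If $k$ has a senior neighbour of type (a), then eventually no value prevails at $k$. By~\eqref{eq:beta}, $k$ is of type (b).

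Otherwise, by the induction hypothesis, there is a step after which all senior hungry neighbours of $k$ have rank $-1$. From then on, $\infty$ always prevails at $k$. At the next power of two we have $y_k=\infty$. So $k$ acquires rank $\infty$ and never loses it, and $k$ is of type (a).

A vertex of type (a) leads forever without being granted. By Lemma~\ref{lem:leader}, one of its finitely many neighbours eats forever. Every vertex of $S$ is of type (a) or adjacent to a vertex of type (a).
\end{proof}

\subsection{Waiting time}

The next lemma says that an old bid is evidence of a long meal next door.

\begin{lemma}[Bids expire]
\label{lem:expire}
If $\beta_k[u]\ge0$, then there is a step $s<u$ such that:
\begin{enumerate}
\item $k\in O(s)$ and $\rho(s)=\beta_k[u]$;
\item either $s=u-1$, or some neighbour of $k$ eats throughout $[s+1,u-1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x=\beta_k[u]$, and let $s$ be the last step before $u$ with $\beta_k[s]\ne x$. It exists because $\beta_k[0]=-1$. By~\eqref{eq:beta}, $y_k[s]=x\ne\beta_k[s]$. The first claim now follows from~\eqref{eq:y}.

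For $t\in[s+1,u-1]$ we have $\beta_k[t]=\beta_k[t+1]=x\ge0$. So the first case of~\eqref{eq:beta} applies at $t$, with $y_k[t]=\beta_k[t]$. That is, $k$ leads at $t$ and is not granted. Lemma~\ref{lem:leader} gives the second claim.
\end{proof}

We can now prove the main result.

\begin{theorem}[Correctness and waiting time of the ruler controller]
\label{thm:main}
For every schedule with gaps $(p_j)$, the one-bit ruler controller has the following properties in every run.
\begin{enumerate}
\item \textbf{Safety:} Neighbours never eat together.
\item \textbf{Local starvation freedom:} Every request of $j$ is granted, provided that all meals within distance two of $j$ are finite.
\item \textbf{Local waiting time:} Consider a request of $j$. If every meal that overlaps it, at a vertex within distance two of $j$, has length at most $\tau$, then its waiting time is at most
\[(4p_j+3)(\tau+1).\]
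\end{enumerate}
In particular, the bound is $(4\chi+3)(\tau+1)$ for the schedule of an optimal colouring, and $(4\deg(j)+7)(\tau+1)$ for the schedule of~\cite{amir}.
\end{theorem}

\begin{proof}
Parts 1 and 2 are Lemmas~\ref{lem:safe} and~\ref{lem:starve}. For part 3, let the request begin at step $r\ge1$. Let $i$ be least with $2^i\ge\tau+2$, so that $2^i\le2(\tau+1)$.

\textbf{Choosing the bid.} Let $t^*$ be the first step after $r$ of the form $2^i(2n+1)$ with $n\ge1$ and $j\in I_n$. Without the condition $j\in I_n$, the first such step is at most $r-1+3\cdot2^i$. Imposing the condition increases $n$ by at most $p_j-1$. Hence
\begin{equation}
\label{eq:tstar}
t^*\le r-1+(2p_j+1)2^i.
\end{equation}
Suppose, for a contradiction, that the request is not granted at any step up to $t^*+\tau+1$.

\textbf{The neighbours have low ranks.} We claim that $\beta_k[u]<i$ for all $k\in E(j)$ and all $u\in[t^*,t^*+\tau+1]$. Assume $\beta_k[u]\ge0$, and take $s$ from Lemma~\ref{lem:expire}. If $s<u-1$, the meal supplied by that lemma lies within distance two of $j$. It also contains the step $u-1$, at which the request of $j$ is pending. So in either case $u-1-s\le\tau$, and
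\[
t^*-\tau-1\le s\le t^*+\tau .
\]
Moreover $s\ne t^*$, because $k\in O(s)$, whereas $O(t^*)=I_n$ is an independent set containing $j$. Thus $0<|s-t^*|<2^i$, and $s$ is not a multiple of $2^i$. Since $s>t^*-2^i\ge2^{i+1}$, it is not a power of two either. Therefore $\beta_k[u]=\rho(s)<i$.

\textbf{The bid succeeds.} By the claim, every value at least $i$ prevails at $j$ throughout $[t^*,t^*+\tau+1]$. Now $y_j[t^*]\ge i$. By~\eqref{eq:y}, \eqref{eq:beta} and induction, $j$ has rank at least $i$ and leads throughout $[t^*+1,t^*+\tau+1]$. By Lemma~\ref{lem:leader}, a neighbour of $j$ eats at all of these $\tau+1$ steps. This contradicts the hypothesis.

The request is therefore granted by step $t^*+\tau+1$. By~\eqref{eq:tstar}, its waiting time is at most
\[
(2p_j+1)2^i+\tau+1\le(4p_j+3)(\tau+1).\qedhere
\]
\end{proof}

\section{Two Variants}
\label{sec:variants}

The first variant does without the extra bit. The second improves the leading constant from $4$ to $1$ for long meals. Both give up the locality of Theorem~\ref{thm:main}.

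\subsection{A silent controller with finite state}

Neighbours can see when a request begins. A rank that depends only on that step and on the clock therefore needs no communication.

Fix an integer $K\ge1$. For a request of $j$ that begins at $r$, put $s_0=r-1$. For $i=1,\dots,K$, define its \emph{appointment} of level $i$ by
\[
s_i=\min\{n2^i\mid j\in I_n,\ n2^i\ge s_{i-1}+2^i\}.
\]
Its \emph{window} of level $i$ is $[s_i-2^i+1,s_i]$. The windows are disjoint, occur in order of level, and start no earlier than $r$. While $j$ is hungry, let
\[
\beta_j[t]=
\begin{cases}
i&\text{if $t$ lies in the window of level $i$,}\\
\infty&\text{if }t>s_K,\\
-1&\text{otherwise.}
\end{cases}
\]
The \emph{appointment controller} applies law~\eqref{eq:law} to these ranks. It is silent.

\begin{theorem}[Appointment controller]
\label{thm:silent}
The appointment controller is safe and starvation-free. For every $\tau<2^K$, each request of $j$ in a $\tau$-bounded run waits at most $4(p_j+1)\tau$ steps. If the schedule has period $P$, the component at $j$ needs $O(\deg(j)(K+\log P))$ bits of state.
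\end{theorem}
\begin{proof}
Safety is Lemma~\ref{lem:safe}. If some request is never granted, take the most senior such request. Eventually its vertex has rank $\infty$ and is senior to all other hungry vertices. It then leads forever, and Lemma~\ref{lem:leader} yields an infinite meal. This proves starvation freedom.

For the waiting time, choose $i\in[1,K]$ with $2^{i-1}\le\tau<2^i$. We claim that every request is granted by its appointment of level $i$. If not, take a counterexample, at a vertex $j$, whose appointment $s_i=n2^i$ is earliest.

Up to step $s_i$, no hungry vertex has rank above $i$, since it would be an earlier counterexample. Nor does a neighbour $k$ have rank $i$ during the level $i$ window of $j$. Indeed, two windows of level $i$ that meet are equal, and this would put both $j$ and $k$ in $I_n$. So $j$ leads for $2^i>\tau$ steps without being granted, contrary to Lemma~\ref{lem:leader}.

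Since $s_l-s_{l-1}<(p_j+1)2^l$ for each $l$, the waiting time is at most
\[
s_i-s_0<(p_j+1)2^{i+1}\le4(p_j+1)\tau.
\]

For a schedule of period $P$ we may take all gaps to be at most $P$. A rank is then determined by $t\bmod 2^KP$ and by the age of the request, truncated at $(P+1)2^{K+1}$. The component stores this clock, its seniority bits, and $\deg(j)+1$ truncated ages.
\end{proof}

\subsection{A controller with an elastic clock}

Here we return to rotating slots, and let the slots stretch as longer meals are seen. Fix a proper colouring $c:V\to\{0,\dots,q-1\}$, and put $\lambda=q/(q+1)$. Let $\ell_j[t]$ be the length of the current meal of $j$ up to and including step $t$, or $0$ if $j$ is not eating.

The \emph{elastic controller} keeps a \emph{record} $m_j$ and a rational \emph{phase} $\theta_j$ at each vertex. Initially $m_j[0]=q$ and $\theta_j[0]=0$. For $t\ge1$,
\begin{align*}
m_j[t]&=\max\Bigl(\ell_j[t]+1,\ \max_{k\in E(j)\cup\{j\}}m_k[t-1]\Bigr),\\
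\theta_j[t]&=\theta_j[t-1]+
\begin{cases}
\lambda/m_j[t]&\text{if }m_j[t]=m_j[t-1],\\
0&\text{otherwise.}
\end{cases}
\end{align*}
In the first case we call $t$ a \emph{running step} of $j$. A hungry vertex $j$ is granted at $t$ iff
\[
\theta_j[t-1]<n\le\theta_j[t]\quad\text{for some integer }n\equiv c(j)\pmod q.
\]
We call $n$ the \emph{slot} of the resulting meal.

We have $m_j[1]=q$ and $\ell_j[t+1]\le\ell_j[t]+1$. By induction, each record grows by $0$ or $1$ per step, so one bit suffices to announce it. For neighbours $j$ and $k$ it also follows that
\begin{equation}
\label{eq:record}
m_k[t]\le m_j[t+1]\le m_j[t]+1.
\end{equation}
Neighbours may learn of a record at different steps, but the resulting errors do not accumulate.

\begin{lemma}[Phases stay close]
\label{lem:skew}
If $j$ and $k$ are neighbours, then $|\theta_j[t]-\theta_k[t]|\le1-\lambda$ at every step $t$.
\end{lemma}
\begin{proof}
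Summing over all steps and then removing those at which the record grows, we obtain
\[
\frac{\theta_j[t]}{\lambda}=\sum_{s=0}^{t-1}\frac1{m_j[s]}-\sum_{m=q}^{m_j[t]-1}\frac1m .
\]
Subtract the same identity for $k$ and apply~\eqref{eq:record}:
\[
\frac{\theta_j[t]-\theta_k[t]}{\lambda}
\le\sum_{s=0}^{t-1}\Bigl(\frac1{m_j[s]}-\frac1{m_j[s+1]}\Bigr)+\frac1{m_j[t]}=\frac1q .
\]
Since $\lambda/q=1-\lambda$, the lemma follows by symmetry.
\end{proof}

\begin{theorem}[Elastic controller]
\label{thm:elastic}
For every proper $q$-colouring, the one-bit elastic controller is safe and starvation-free. In a $\tau$-bounded run, every request waits at most $(q+2)\max(q,\tau+1)$ steps.
\end{theorem}
\begin{proof}
\textbf{Safety.} Let $j$ be granted at step $g$ with slot $n$, and let $t$ be a step of the resulting meal. Put $m=m_j[g]$. Since $m_j[t]\ge t-g+1$, the number of running steps in $[g+1,t]$ is
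\[
(t-g)-(m_j[t]-m)\le m-1.
\]
Each of them, and the step $g$ itself, adds at most $\lambda/m$ to the phase. Hence $n\le\theta_j[t]<n+\lambda$. Two neighbours eating at step $t$ would have different slots. Their phases would then differ by more than $1-\lambda$, contrary to Lemma~\ref{lem:skew}.

\textbf{Starvation freedom.} Suppose that all meals are finite and that a request of $j$ is never granted. Then $\theta_j$ is bounded. By Lemma~\ref{lem:skew} and connectivity, all phases are bounded, so only finitely many meals are granted. The records are then eventually constant, and $\theta_j$ is unbounded. This is a contradiction.

\textbf{Waiting time.} No record exceeds $M=\max(q,\tau+1)$. So $(q+1)M$ running steps advance the phase of $j$ by at least $q$, which carries it to a slot of its colour. Fewer than $M$ steps $t\ge1$ fail to be running steps of $j$. The wait is therefore at most $(q+2)M$.
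\end{proof}

\section{Limits of Control}
\label{sec:limits}

The lower bounds on waiting time rest on one consequence of safety.

\begin{lemma}[Spacing of grants]
\label{lem:spacing}
Under a safe controller, suppose that $j$ is granted at step $g$ and then eats for $L$ steps. Then no neighbour of $j$ is granted in $[g,g+L]$.
\end{lemma}
\begin{proof}
Suppose that a neighbour is granted at $t\in[g,g+L]$. Set the choice input of $j$ at step $t$ to $0$. The commands at step $t$ do not change, and both vertices eat at step $t+1$.
\end{proof}

\subsection{The waiting time is optimal up to a constant}

The next theorem applies to every graph, and to central controllers tuned to a known $\tau$. Its second part shows that the ruler controller can match any such controller at all vertices simultaneously.

\begin{theorem}[Optimality on every graph]
\label{thm:lower}
Fix $G$ and $\tau$. Suppose that under some safe central controller, every request of each vertex $j$ waits at most $W_j$ steps in every $\tau$-bounded run. Then:
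\begin{enumerate}
\item $\max_jW_j>(\chi-1)(\tau+1)$.
\item There is a periodic schedule for which, under the ruler controller, every request of each vertex $j$ waits at most $15W_j$ steps in every $\tau$-bounded run.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $T=\tau+1$. Consider the run in which each philosopher always thinks for exactly one step and eats for exactly $\tau$ steps. Let $I_n$ be the set of vertices granted in $[nT+1,(n+1)T]$. It is independent by Lemma~\ref{lem:spacing}.

Each vertex $j$ is first granted by step $W_j$. So the first $\lceil\max_jW_j/T\rceil$ sets cover $V$. This number is at least $\chi$, which proves part 1.

Successive grants of $j$ are at most $W_j+T$ steps apart. Hence $(I_n)$ is a schedule with gaps $p_j=\lceil W_j/T\rceil+1$. To make it periodic, let $p=\max_jp_j$, and find $a$ and $b\ge a+p$ such that the blocks of $p$ consecutive sets starting at $a$ and at $b$ are equal. Repeat $I_a,\dots,I_{b-1}$ forever. Every block of $p$ consecutive sets in the new sequence occurs in the old one, so the gaps are preserved.

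Theorem~\ref{thm:main} bounds the wait of $j$ under this schedule by $(4p_j+3)T\le4W_j+11T$. It remains to see that $W_j\ge T$. Let a neighbour of $j$ become hungry alone and then eat for $\tau$ steps, and let a request of $j$ begin at the first step of that meal. By Lemma~\ref{lem:spacing}, it waits at least $T$ steps.
\end{proof}

With an optimal colouring, Theorem~\ref{thm:main} is thus within a factor $(4\chi+3)/(\chi-1)\le11$ of the best worst-case wait. For $\tau+1\ge\chi$, Theorem~\ref{thm:elastic} is within an additive $3(\tau+1)$ of it.

\subsection{Distance two is necessary}

The following is the known lower bound on failure locality~\cite{cs96,tb}. We include the argument to show that a common clock does not circumvent it.

\begin{prop}[Distance one is impossible]
If $G$ is not complete, every safe and starvation-free controller has a run in which some request is never granted, although no neighbour of its vertex ever eats.
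\end{prop}
\begin{proof}
Take an induced path $u,v,u'$, and let all other vertices think forever. Let $u$ obtain a meal, and then let $v$ become hungry. Make $u'$ hungry, and keep $u$ eating until $u'$ starts to eat. Then end the meal of $u$, and repeat with the roles of $u$ and $u'$ exchanged. By safety, $v$ never eats. If the alternation went on forever, $v$ would starve with all meals finite. So some request of $u$ or $u'$ is never granted.
\end{proof}

\subsection{One bit is necessary}

We now show that the cap on $\tau$ in Theorem~\ref{thm:silent} cannot be removed, even with unbounded memory. Fix a safe, starvation-free, silent controller on a complete binary tree. Write $B_v$ for the subtree rooted at $v$. We use silence only through the following fact, which holds by induction on $t$.
\begin{quote}
$(\ast)$ If $w$ is a child of $v$, the activities in $B_w$ up to step $t+1$ are determined by the choice inputs in $B_w$ and the activities of $v$ up to step $t$.
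\end{quote}

A \emph{prefix ending at $s$} fixes the choice inputs before step $s$, and hence the activities up to step $s$. A \emph{$v$-extension} of it is an extension whose new inputs outside $B_v$ are all $0$. After a prefix ending at $s$:
\begin{itemize}
\item $v$ is \emph{pinned} if it is hungry at all steps from $s$ on, in every $v$-extension;
\item a child $w$ of $v$ is \emph{captive} if both are hungry at $s$, and no extension grants $w$ at a step $t\ge s$ with $v$ hungry throughout $[s,t]$.
\end{itemize}

\begin{lemma}[Waiting moves down the tree]
\label{lem:captive}
If $v$ is pinned and is not a leaf, then after some finite $v$-extension a child of $v$ is both captive and pinned.
\end{lemma}
\begin{proof}
The vertex $v$ remains pinned after any finite $v$-extension. If a child $w$ is captive at that point, then it is also pinned, because every $w$-extension is a $v$-extension. So suppose that no finite $v$-extension makes a child captive.

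After any finite $v$-extension, and for either child $w$, we construct a finite $w$-extension at whose end $w$ is eating. We call it a \emph{turn} of $w$. In its first step, give input $1$ to exactly those vertices of $B_w$ that are eating. If $w$ is eating after this step, it has begun a new meal, and the turn ends. Otherwise make $w$ hungry, if it is not hungry already. Since $w$ is not captive, some extension grants it at a step $t$, with $v$ hungry up to $t$. Keep the new inputs of that extension in $B_w$, and replace the other new inputs by $0$. The pinned vertex $v$ stays hungry, so by $(\ast)$ the vertex $w$ still eats at step $t+1$. End the turn there.

Let the two children take turns alternately, forever. A child that is eating keeps eating during the turn of the other. So from the end $t_0$ of the first turn, some child of $v$ eats at every step. Every meal in the subtree of a child is finite, since the next turn of that child ends it.

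Now change all inputs outside $B_v$ to $1$ from step $t_0$ on. This makes all meals outside $B_v$ finite. We show by induction that the activities in $B_v$ do not change. Suppose that they agree up to step $t\ge t_0$. By $(\ast)$, they agree in the subtrees of both children at $t+1$. In particular a child eats at $t+1$, so by safety $v$ is still hungry. Thus $v$ starves in a run with only finite meals, which is a contradiction.
\end{proof}

\begin{theorem}[Silent controllers have long waiting chains]
\label{thm:bit}
Consider any safe, starvation-free, silent controller on the complete binary tree of height $h\ge1$. For all sufficiently large $\tau$, some request in some $\tau$-bounded run waits more than $(h-1)(\tau+1)$ steps.
\end{theorem}
\begin{proof}
Let the root become hungry alone. By starvation freedom it starts to eat. Keep it eating, and make a child $v_1$ hungry. By safety, $v_1$ is pinned. Applying Lemma~\ref{lem:captive} repeatedly gives a downward path $v_1,\dots,v_h$, in which each $v_{i+1}$ is made captive in turn. All the extensions used after $v_i$ is pinned are $v_i$-extensions, so $v_i$ stays hungry.

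Let the resulting prefix end at step $s$, and take any $\tau\ge s$. No meal has yet lasted more than $\tau$ steps. Continue the run so that all current and future meals have length exactly $\tau$. Let $g_i\ge s$ be the step at which the pending request of $v_i$ is granted. Captivity gives $g_{i+1}>g_i$, and Lemma~\ref{lem:spacing} improves this to $g_{i+1}\ge g_i+\tau+1$. So $v_h$ waits at least $g_h-s+1>(h-1)(\tau+1)$ steps.
\end{proof}

On these trees, silent controllers therefore need $\Omega(\tau\log N)$ steps for large $\tau$. The ruler controller needs at most $11(\tau+1)$.

\section{Related Work}
\label{sec:related}

We compare first with the solution that we extend, and then with other work on waiting time and on scheduling.

\subsection{Comparison with the Choppella, Viswanath and Sanjeev solution}
\label{sec:comparison}

The philosopher system, the feedback architecture and the polled dynamics all come from~\cite{cvs}. So does the rule that an earlier request has priority, which there refines the precedence graph of Chandy and Misra~\cite{cm}.

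That rule alone allows long waits. On the path $1,\dots,N$, let vertex $i$ become hungry at step $i$ and eat once, for $\tau$ steps. Vertex $i$ is hungry while $i+1$ still thinks, so it is granted before $i+1$. By Lemma~\ref{lem:spacing}, vertex $N$ is granted no earlier than step $1+(N-1)(\tau+1)$. It waits more than $(N-1)\tau$ steps.

With the same wiring, Theorem~\ref{thm:silent} gives at most $12\tau$ on this path for $\tau<2^K$. With one more bit, Theorem~\ref{thm:main} gives at most $11(\tau+1)$ for all $\tau$. The price is a precomputed schedule and counters in the controller state.

\subsection{Response time and failure locality}

Lynch~\cite{lynch} used colourings to obtain waiting times independent of $N$, though exponential in the number of colours. Styer and Peterson~\cite{sp} improved this dependence. Counting a message delay as one step, Awerbuch and Saks~\cite{as} reached $O(\Delta\tau+\Delta^2\log U)$, where $U$ is the range of the identifiers. Bar-Ilan and Peleg~\cite{bp} reduced the communication term in synchronous and randomised settings. Choy and Singh~\cite{cs95} used a precomputed colouring to combine $O(\Delta^2\tau)$ with constant failure locality. Rhee~\cite{rhee} obtained $O(\Delta\tau+\Delta^2)$.

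The optimal failure locality of two is attained by Choy and Singh~\cite{cs96} and by Tsay and Bagrodia~\cite{tb}. The latter combine dynamic priorities with preemptive collection of forks, and their response time is linear in $N$ in the absence of failures. Our rule that an outbid vertex gives up its rank is in the same spirit. What the clock adds is a guarantee that an unbeatable bid comes soon.

Most of these algorithms work asynchronously, and some tolerate general crashes or adapt to the number of active competitors. We do not improve them in those respects, and the only failure that we treat is an endless meal. The same caution applies to recent work on local mutual exclusion in anonymous dynamic networks~\cite{drs,cdr}. Closer to our model, Attiya, Shachnai and Tamir~\cite{ast} study labelling and resource allocation in synchronous systems after arbitrary preprocessing of the graph. We know of no earlier distributed solution, synchronous or not, with waiting time $O(\chi\tau)$ for unknown $\tau$.

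\subsection{Schedules and unknown time scales}

Amir, Kapah, Kopelowitz, Naor and Porat~\cite{amir} study schedules of independent sets with small gaps, and observe that the best uniform gap is $\chi$. Their setting corresponds to philosophers who are always hungry and whose meals have a fixed length. Part 1 of Theorem~\ref{thm:lower} adapts their observation. Theorem~\ref{thm:main} carries any such schedule over to arbitrary arrivals and unknown meal lengths, at the cost of a constant factor.

Interleaving all scales of an unknown parameter is a familiar device. It appears in the restart sequence of Luby, Sinclair and Zuckerman~\cite{lsz}. The low-order bits of a global clock are used for scheduling in~\cite{amir}, and for contention resolution by Cai et al.~\cite{cai}. Growing an estimate of an unknown time bound, as our two variants do, is standard in partially synchronous~\cite{dls} and time-adaptive~\cite{aat} algorithms.

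\section{Conclusion and Future Work}
\label{sec:conc}

In the synchronous model, the best worst-case waiting time on any conflict graph is $\Theta(\chi\tau)$. Given an optimal colouring, one-bit local controllers attain it without knowing $\tau$, and only meals within distance two enter the bound. Starvation freedom still holds for arbitrary finite meals.

Three questions remain. We do not know whether the leading constant of the elastic controller is compatible with the locality of the ruler controller. We also do not know whether Theorem~\ref{thm:main} can be achieved, for all $\tau$ at once, with finite state. Finally, our bids rely on a common clock, and it is natural to ask what waiting time is possible on a given graph without one.

\end{document}
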